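\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Risk}{\mathcal R_{\rm pop}}
\newcommand{\Rbar}{\overline R_X}
\newcommand{\Rin}{R_{\rm in}}
\newcommand{\bd}{\widehat\beta_{\rm dPCR}}
\newcommand{\bp}{\widehat\beta_{\rm PCR}}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hu}{\widehat u}
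\newcommand{\ha}{\widehat a}
\newcommand{\hP}{\widehat P}
\newcommand{\hR}{\widehat R}
\newcommand{\hU}{\widehat U}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{range}

\title{De-floored PCR Predicts as Well as PCR Fits:\\
Exact Risk Without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De-floored principal component regression (dPCR) lowers the retained sample
eigenvalues by a common amount before inverting them. Zhao (2026) bounded its
risk, up to constants, for Gaussian designs whose leading eigenvalues are
comparable to one another and well separated from the rest. We determine the
risk to leading order and remove these restrictions. For any coefficient
vector, any noise level, and any design satisfying a Hanson--Wright inequality,
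the population risk of rank-$h$ dPCR with a suitably trimmed mean as floor is
$1+o(1)$ times the \emph{in-sample} risk of rank-$h$ PCR. The only spectral
condition is $h+\sum_{j>h}\lambda_j^2/\lambda_h^2=o(n)$. The comparison is
nonasymptotic and has no additive remainder. We also find the exact constant in
the lower bound for ordinary PCR over all ranks. Together these results give a
necessary and sufficient condition for the risk of dPCR to be negligible
relative to that of the best PCR rank. They also give the exact risk ratio in
Zhao's regime, separation for power-law spectra, and an oracle inequality for
tuning without a validation sample. Two examples show that $o(n)$ cannot be
relaxed to a small multiple of $n$ and that sub-Gaussian rows alone do not
suffice.
\end{abstract}

\section{Introduction}\label{sec:intro}

Principal component regression (PCR) can fit the signal accurately at the
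training points and still predict poorly. Many weak covariate directions add
nearly the same amount $a$ to each eigenvalue of the Gram matrix. This shift
leaves the eigenvectors, and hence the fitted values, almost unchanged. At a new
point, however, it multiplies a component of variance $\lambda$ by roughly
$\lambda/(\lambda+a)$.

\citet{zhao2026a} calls $a$ the floor and proposes to subtract it from the
retained eigenvalues. Theorem 4.4 of that paper gives an upper bound for the
resulting estimator, dPCR, and a lower bound for PCR at every rank. It assumes
Gaussian rows, a bounded ratio $\lambda_1/\lambda_h$ among the $h$ head
eigenvalues, a small ratio $\lambda_{h+1}/\lambda_h$, and a signal in the head.
Both bounds carry unspecified constants. They leave open how much of the gap
between fitting and predicting the correction closes.

We show that, to leading order, it closes all of it:
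\begin{equation}\label{eq:intro}
\text{population risk of dPCR}
=\{1+o_{\Pp}(1)\}\times\text{in-sample risk of PCR},
\end{equation}
at every rank up to $h$, whenever
$h+\sum_{j>h}\lambda_j^2/\lambda_h^2=o(n)$. The trace of the tail is
unrestricted, and the cutoff may fall inside a cluster of equal eigenvalues.

There are four main results.
\begin{enumerate}[leftmargin=2em,itemsep=0.3em]
\item Theorem~\ref{thm:main} is a finite-sample form of \eqref{eq:intro}. It
gives, with relative error, the population risk of \emph{every} vector in the
retained subspace. Head and tail coordinates may be dependent, an extension
left open by \citet[Section 7]{zhao2026a}.
\item Theorem~\ref{thm:barrier} bounds the risk of every PCR rank from below by
$\sum_j\lambda_j(\beta_j^\star)^2a^2/(\lambda_j+a)^2$, with leading constant
one. Corollary~\ref{cor:iff} then characterizes when dPCR separates from PCR.
\item Theorem~\ref{thm:explicit} expresses the dPCR risk in population
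quantities, also for the two floors used by \citet{zhao2026a}. It recovers the
earlier bound, gives the exact constant in the earlier regime, and covers
spectra with no gap.
\item Corollary~\ref{cor:cp} shows that a Mallows criterion selects the rank
and the correction jointly from the training sample.
\end{enumerate}

\paragraph*{Organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes
notation. The results are stated in Section~\ref{sec:theory}, and
Section~\ref{sec:boundary} shows where they stop. Section~\ref{sec:discussion}
lists what remains open. All proofs are in Appendix~\ref{app}.

\section{Related work and novelty boundaries}\label{sec:related}

\subsection{Regimes covered by earlier theory}

\paragraph*{Regime A: the floor is left in place}
The implicit ridge penalty created by a long spectral tail is central to benign
overfitting \citep{bartlett2020,tsigler2023}, and \citet{hucker2023} identified
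its effect on PCR. The sharpest general PCR bounds we know are those of
\citet{kim2026}. In the notation of \eqref{eq:scales} below, their bias has the
form $(a_j^2+b_j)M_j+E_j$. The upper bound assumes independent sub-Gaussian
coordinates, the lower bound holds in expectation for Gaussian designs, and the
two agree up to constants and a change of the index $j$. The form of the term
$b_jM_j$ is thus already present in their work. \citet{dang2026} find a related
cost of learning eigendirections in minimax rates under measurement error.

\paragraph*{Regime B: the floor is removed above a gap}
\citet{dicker2013} corrected rank-one PCR in a one-factor model.
\citet{yata2012} subtracted the mean of the trailing sample eigenvalues to
estimate spikes, and \citet{lee2010} and \citet{jung2022} rescaled predicted
component scores. The estimator studied here, and the distinction between first
and squared tail mass, are taken from \citet{zhao2026a}. A sequel
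\citep{zhao2026b} removes the floor by negatively shifted gradient descent and
tunes on held-out data. It retains Gaussian rows, a well-conditioned separated
head, and a signal in that head.

\paragraph*{Regime C: the spectrum has a limiting shape}
\citet{green2025} compute the limiting PCR risk when $p/n$ converges.
\citet{cheng2026} studies spectral laws and the risk of general filters for
decaying spectra. Our comparison needs no limiting spectrum.

\subsection{What is added here}

Deleting the diagonal of a Gram matrix is a classical way to approximate the
population operator \citep{kg2000}. Training-sample estimates of prediction
risk are also well studied; see \citet{ms2024} for kernel ridge regression and
\citet{lu2026} for a leave-one-out estimate that is uniformly consistent over a
Krylov family in the proportional limit. To our knowledge, the relative-error
equivalence \eqref{eq:intro} is new, as are the exact constants and the
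separation criterion. The equivalence holds however small the two risks are,
even without noise. This requires a lower bound on the error of every predictor
in the retained subspace, which we obtain by flattening the tail spectrum. The
remaining tools are standard: covariance concentration \citep{kl2017},
decoupling by random partitions \citep{dlpg1999,vershynin2012}, and unbiased
risk estimation \citep{mallows1973,kneip1994}.

\section{Setup, estimators, and the two risks}\label{sec:setup}

We observe $y=X\beta^\star+\varepsilon$, where $X\in\R^{n\times p}$,
$p\ge n\ge3$, $\beta^\star$ is deterministic, and
$\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma\ge0$.
The rows of $X$ are $\Sigma^{1/2}z_i$. After a rotation,
$\Sigma=\diag(\lambda_1,\dots,\lambda_p)$ with
$\lambda_1\ge\dots\ge\lambda_p>0$. Write
$K=XX^\top/n=\sum_{i\le n}\hmu_i\hu_i\hu_i^\top$, with
$\hmu_1\ge\dots\ge\hmu_n$ and ties resolved in any measurable way.

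\begin{definition}[dPCR and trimmed-mean floors]
For a rank $r$ and a level $a_0<\hmu_r$, let
\[
\bd(a_0,r)=\frac{X^\top}{n}\sum_{i\le r}\frac{\hu_i\hu_i^\top y}{\hmu_i-a_0},
\qquad \bp(r)=\bd(0,r).
\]
Rank zero gives the zero estimator. For $0\le k<n$, the trimmed-mean floor is
$\ha_k=(n-k)^{-1}\sum_{i>k}\hmu_i$.
\end{definition}

The plug-in rule of \citet{zhao2026a} takes $k$ equal to the rank. We also
allow deeper trimming. The population risk is
$\Risk(\beta)=\norm{\Sigma^{1/2}(\beta-\beta^\star)}^2$, and
$\Rbar(\widehat\beta)=\E\{\Risk(\widehat\beta)\mid X\}$. The in-sample, or
fixed-design, risk of PCR is
\begin{equation}\label{eq:rin}
\Rin(r)=\frac1n\E\bigl\{\norm{X\bp(r)-X\beta^\star}^2\mid X\bigr\}
=\frac1n\sum_{i>r}(\hu_i^\top X\beta^\star)^2+\frac{\sigma^2r}{n}.
\end{equation}

Fix a confidence parameter $t\ge\log n$. For $0\le j<n$, put
\begin{equation}\label{eq:scales}
\begin{gathered}
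a_j=\frac1n\sum_{i>j}\lambda_i,\qquad
b_j=\frac1n\sum_{i>j}\lambda_i^2,\qquad
E_j=\sum_{i>j}\lambda_i(\beta_i^\star)^2,\qquad
M_j=\sum_{i\le j}\frac{(\beta_i^\star)^2}{\lambda_i},\\
\rho_j=\sqrt{(j+t)/n},\qquad
\delta_j=\sqrt{b_j}+\lambda_{j+1},\qquad
\tau_j^2=b_j+\rho_j^2\lambda_{j+1}^2 .
\end{gathered}
\end{equation}
Here $a_j$ is the floor of the tail beyond index $j$ and $\delta_j$ is its
width in operator norm. The smaller scale $\tau_j$ is its width on the span of
the first $j$ columns of $X$. We write $x=(1\pm u)x'$ for $|x-x'|\le ux'$.
Unmarked matrix norms are operator norms.

\subsection{Mechanism: the floor is a self-interaction}

The predictor $X^\top\alpha/n$ has fitted values $K\alpha$. At training point
$i$, the tail coordinates contribute about $a_k\alpha_i$ through the inner
product of that point with itself. A new point receives no such contribution.
This suggests that $(K-a_kI)\alpha$ behaves like a vector of predictions at new
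points. For dPCR with floor $a_k$, that vector is exactly the ordinary PCR fit
$\sum_{i\le r}\hu_i\hu_i^\top y$. The next section makes the suggestion precise.

\section{Random floors without a spectral gap}\label{sec:theory}

\paragraph*{Theory roadmap}
Table~\ref{tab} lists the three theorems, each of which uses only
Assumption~\ref{ass} and one spectral condition. The corollaries combine them.

\begin{table}[ht]
\centering\small
\caption{The three theorems and their spectral conditions.}\label{tab}
\begin{tabular}{lll}
\toprule
Result & Small quantities & Conclusion\\
\midrule
Theorem~\ref{thm:main} & $\rho_h$ and $b_h/\lambda_h^2$ &
dPCR risk matches in-sample PCR risk\\
Theorem~\ref{thm:barrier} & $\rho_j$ and $b_j/a_j^2$ &
every PCR rank pays the full attenuation bias\\
Theorem~\ref{thm:explicit} & $\rho_h$ and $b_h/\lambda_h^2$ &
two-sided deterministic bounds for dPCR\\
\bottomrule
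\end{tabular}
\end{table}

\subsection{General spectra}

\begin{assumption}[Hanson--Wright design]\label{ass}
The $z_i$ are independent copies of a centered vector $z$ with covariance
$I_p$. For every symmetric $B$ and every $s\ge0$,
\[
\Pp\bigl\{|z^\top Bz-\tr B|>C_z(\norm B_F\sqrt s+\norm Bs)\bigr\}\le2e^{-s}.
\]
\end{assumption}

This holds if $z$ has independent sub-Gaussian coordinates in some orthonormal
basis, which need not diagonalize $\Sigma$ \citep{rv2013}. It also holds under
convex concentration \citep{adamczak2015}. The assumption is in force throughout
this section. The constants $C$ (large) and $c$ (small) depend only on $C_z$.
In asymptotic statements $C_z$ is fixed and $t=\log n$.

For a maximal rank $1\le h<n$ and a trimming level $1\le k<n$, define
\begin{equation}\label{eq:eta}
N_h=h+t+\sum_{j>h}\frac{\lambda_j^2}{\lambda_h^2},
\qquad
\eta=\sqrt{\frac kn}+\sqrt{\frac{N_h}{k}} .
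\end{equation}
The choice $k=\lceil\sqrt{nN_h}\rceil$ gives $\eta\le3(N_h/n)^{1/4}$. The choice
$k=\lceil n/\log n\rceil$ uses no knowledge of $\Sigma$ and gives $\eta\to0$
whenever $N_h=o(n/\log n)$.

\begin{theorem}[Population risk of dPCR equals in-sample risk of PCR]
\label{thm:main}
If $\eta\le c$, then with probability at least $1-e^{-t}$ we have
$\hmu_h-\ha_k\ge\lambda_h/2$ and, for all $\alpha\in\spn(\hu_1,\dots,\hu_h)$,
\begin{equation}\label{eq:iso}
\Risk(X^\top\alpha/n)
=(1\pm C\eta)\,\frac1n\norm{(K-\ha_kI)\alpha-X\beta^\star}^2 .
\end{equation}
In particular, on the same event,
\begin{equation}\label{eq:equiv}
\Rbar\{\bd(\ha_k,r)\}=(1\pm C\eta)\,\Rin(r)
\qquad\text{for all }0\le r\le h .
\end{equation}
\end{theorem}

Fixed-design guarantees for PCR at these ranks therefore become prediction
guarantees for dPCR, with the same leading constant. Minimizing \eqref{eq:iso}
over $\alpha$ gives a second consequence. Up to the factor $1\pm C\eta$, the
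squared bias of dPCR is the smallest population risk of any vector in the span
of the first $r$ principal directions. No reweighting of those components can
do better to leading order, even one that knows $\Sigma$ and $\beta^\star$.

For ordinary PCR the relevant quantity is the attenuation bias
\[
\mathcal B(a)=\sum_{i=1}^p\lambda_i(\beta_i^\star)^2
\Bigl(\frac{a}{\lambda_i+a}\Bigr)^2 .
\]

\begin{theorem}[All-rank PCR barrier with exact constant]\label{thm:barrier}
Suppose $\zeta=\rho_j+(b_j/a_j^2)^{1/4}\le c$ for some $j$. Then with
probability at least $1-e^{-t}$, $K$ is invertible and
\[
\inf_{0\le r\le n}\Rbar\{\bp(r)\}\ge(1-C\zeta)\,\mathcal B(a_j).
\]
On the same event the bound holds for every estimator
$n^{-1}X^\top\sum_if_i\hmu_i^{-1}\hu_i\hu_i^\top y$ whose weights
$f_i\in[0,1]$ are functions of $X$.
\end{theorem}

Sampling error can exchange components whose eigenvalues are close to the
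cutoff, so a deterministic formula for dPCR has to set them aside. For a
relative width $\omega\in(0,1/2]$, let
\[
h_-=\#\{j:(1-\omega)\lambda_j\ge\lambda_{h+1}\},\qquad
h_+=\#\{j:\lambda_j>(1-\omega)\lambda_h\}.
\]
Then $h_-\le h\le h_+$, with equality throughout if
$\lambda_{h+1}\le(1-\omega)\lambda_h$. Put
\[
M=M_{h_-},\qquad
M'=\lambda_{h+1}^2\sum_{j\le h_-}\frac{(\beta_j^\star)^2}{\lambda_j^3},\qquad
F_\pm=\frac{\sigma^2h}{n}+E_{h_\pm}+b_{h_\pm}M .
\]

\begin{theorem}[Deterministic risk of dPCR]\label{thm:explicit}
Suppose $C\eta\le\omega\le1/2$. With probability at least $1-e^{-t}$, each
floor $\widetilde a\in\{a_h,\ha_h,\ha_k\}$ satisfies
$\hmu_h-\widetilde a\ge\lambda_h/2$ and
\begin{equation}\label{eq:twosided}
\sqrt{F_+}-\Rem\le\Rbar\{\bd(\widetilde a,h)\}^{1/2}\le\sqrt{F_-}+\Rem,
\end{equation}
where
\[
\Rem=\frac C\omega\Bigl\{\eta\sqrt{F_-}
+\tau_h\bigl(\eta\sqrt M+\sqrt{M'}\bigr)\Bigr\}
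+C\lambda_{h+1}\sqrt{tM/n}.
\]
In particular, for $\omega=1/2$,
\begin{equation}\label{eq:upper}
\Rbar\{\bd(\widetilde a,h)\}
\le C\Bigl\{\frac{\sigma^2h}{n}+E_{h_-}+\tau_h^2M_{h_-}\Bigr\}
\le C'\Bigl\{\frac{\sigma^2h}{n}+E_h+\delta_h^2M_h\Bigr\}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the earlier theorem]\label{rem:compare}
Theorem 4.4 of \citet{zhao2026a} uses $\kappa=\lambda_h/a_h$, the head energy
$E_H=E_0-E_h$, and a width $q_1\ge\delta_h/a_h$. It assumes $E_h=0$,
$\lambda_1\le C_H\lambda_h$, $q_1\le c\min(\kappa,1)$, and that $\rho_h$ is
small. The last condition forces $n$ to be large, so $\rho_h$ stays small if $t$
is raised to $\log n$. Hence $N_h/n$ and $\zeta$ (at $j=h$) are small. Since
\[
\delta_h^2M_h\le E_Hq_1^2/\kappa^2,\qquad
\mathcal B(a_h)\ge E_H/(1+C_H\kappa)^2,
\]
Theorems~\ref{thm:barrier} and \ref{thm:explicit} imply both conclusions of that
theorem, with multiplicative constants free of $C_H$.

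The rate can also improve. Take $h=\lambda_1=E_H=\sigma=1$,
$\lambda_2=1/\log n$, and $n^3$ further eigenvalues equal to $n^{-2}$. The
earlier upper bound is of order $(\log n)^{-2}$, whereas \eqref{eq:twosided}
shows that the risk is $\{1+o_{\Pp}(1)\}/n$.
\end{remark}

\begin{corollary}[Necessary and sufficient condition for separation]
\label{cor:iff}
Along a triangular array with $\eta\to0$ and $\beta^\star\ne0$, let
\[
Q_n=\frac{\Rbar\{\bd(\ha_k,h)\}}{\inf_r\Rbar\{\bp(r)\}},
\qquad Q_n'=\frac{\Rin(h)}{\mathcal B(a_k)} .
\]
Then $Q_n\to0$ in probability if and only if $Q_n'\to0$ in probability. In that
case $a_k^2/b_k\to\infty$ and
$\inf_r\Rbar\{\bp(r)\}=\{1+o_{\Pp}(1)\}\mathcal B(a_k)$, so that
$Q_n=\{1+o_{\Pp}(1)\}Q_n'$.
\end{corollary}

Because \eqref{eq:iso} holds for each realization of $y$, it also covers tuning
that depends on the response.

\begin{corollary}[Joint tuning on the training sample]\label{cor:cp}
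Work on the event of Theorem~\ref{thm:main}. Let $\mathcal G$ be a finite set,
depending only on $X$, of pairs $(a_0,r)$ with $r\le h$ for which all weights
$f_i=\mathbf 1\{i\le r\}(\hmu_i-\ha_k)/(\hmu_i-a_0)$ lie in $[0,2]$. Let
$(\ha,\widehat r)$ minimize
$\sum_{i\le n}\{(1-f_i)^2(\hu_i^\top y)^2+2\sigma^2f_i\}$ over $\mathcal G$.
Then, for every $\theta\in(0,1/2]$,
\[
\Rbar\{\bd(\ha,\widehat r)\}
\le(1+C\eta+C\theta)\min_{(a_0,r)\in\mathcal G}\Rbar\{\bd(a_0,r)\}
+\frac{C\sigma^2\log(2|\mathcal G|)}{\theta n}.
\]
\end{corollary}

The grid may contain $(0,r)$ and $(\ha_k,r)$ for every $r\le h$.

\subsection{Separated heads and power-law spectra}

\begin{corollary}[Exact risk for a separated head]\label{cor:gap}
Suppose $N_h/n\to0$, $\lambda_{h+1}/\lambda_h\to0$, and
$(h+\log n)\lambda_{h+1}^2=o(nb_h)$. For $\widetilde a\in\{a_h,\ha_h\}$,
\[
\Rbar\{\bd(\widetilde a,h)\}=\{1+o_{\Pp}(1)\}F,\qquad
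F=\frac{\sigma^2h}{n}+E_h+b_hM_h .
\]
If also $a_h^2/b_h\to\infty$ and $F/\mathcal B(a_h)\to0$, then the ratio of
this risk to that of the best PCR rank is $\{1+o_{\Pp}(1)\}F/\mathcal B(a_h)$.
\end{corollary}

All these conditions follow from Assumption 4.3 of \citet{zhao2026a} together
with $E_h=o(E_H)$. Indeed, that assumption gives $h=o(n)$,
$\delta_h=o(\lambda_h)$, $\lambda_1\asymp\lambda_h\asymp a_h$,
$\lambda_{h+1}^2=O(b_h)$, and $\sigma^2h/n=o(E_H)$. The risk ratio bounded in
that paper is therefore determined exactly.

\begin{corollary}[Power-law spectrum]\label{cor:power}
Fix $\nu\in(1/2,1)$, $s>0$ and $\sigma>0$. Let $\lambda_j=j^{-\nu}$ and
$\lambda_j(\beta_j^\star)^2=j^{-2s-1}$ for $j\le p$, and let
$h=\lceil(n/\sigma^2)^{1/(2s+1)}\rceil$. For every sequence $p\ge n$,
\[
\Rbar\{\bd(\ha_h,h)\}=\{1+o_{\Pp}(1)\}
\Bigl(1+\frac1{2s}\Bigr)\Bigl(\frac{\sigma^2}{n}\Bigr)^{2s/(2s+1)} .
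\]
If $p^{1-\nu}/n\to\infty$, then $\inf_r\Rbar\{\bp(r)\}$ converges in probability
to $\sum_{j\ge1}j^{-2s-1}$, the limiting risk of the zero estimator.
\end{corollary}

Here $\lambda_{h+1}/\lambda_h\to1$ and $\lambda_1/\lambda_h\to\infty$, so the
earlier theorem does not apply. The dPCR risk is, to leading order, that of the
best projection estimator in the Gaussian sequence model, whatever the value
of $p$.

\section{Two boundaries: a visible bulk and a random radius}\label{sec:boundary}

The equivalence \eqref{eq:intro} can fail if either hypothesis is relaxed.

\begin{proposition}\label{prop:boundary}
Let $h=1$, $\beta^\star=(1,0,\dots,0)^\top$, $\sigma=0$ and $1\le k=o(n)$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Let the design be Gaussian, with $p/n\to\gamma\in(1,\infty)$ and fixed
eigenvalues $\lambda_2=\dots=\lambda_p$ and
$\lambda_1>(1+\sqrt\gamma)\lambda_2$. Then $\Rbar\{\bd(\ha_k,1)\}/\Rin(1)$
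converges in probability to a limit strictly greater than one.
\item Let $z$ equal $0$ or an $N(0,2I_p)$ vector, each with probability $1/2$.
Let $\lambda_1=1$ be followed by $n^2$ eigenvalues equal to $1/n$. Then
$\Rin(1)\to0$ in probability, but $\Rbar\{\bd(\ha_k,1)\}\ge1/4-o_{\Pp}(1)$.
\end{enumerate}
\end{proposition}

In (i), $N_1/n\to\gamma\lambda_2^2/\lambda_1^2$, which can be arbitrarily
small. In (ii), $N_1=2+\log n$ and $z$ is isotropic and sub-Gaussian, but its
length does not concentrate, so the floor varies from row to row.

\section{Discussion and limitations}\label{sec:discussion}

\paragraph*{What is sharp}
The leading constant in Theorem~\ref{thm:main} is exact, and so is that of
Theorem~\ref{thm:barrier} under the separation of Corollary~\ref{cor:iff}. We do
not claim that the relative error $(N_h/n)^{1/4}$ is optimal. The constants $C$
and $c$ are not computed, and we report no simulations.

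\paragraph*{What remains open}
The remainder-free statement \eqref{eq:equiv} uses the deeper trimming $\ha_k$.
For $\ha_h$ we prove only \eqref{eq:twosided}. Corollary~\ref{cor:cp} addresses
the joint tuning question in Remark 4.10 of \citet{zhao2026a}, but it needs
$\sigma^2$ and a maximal rank with $N_h$ much smaller than $k$. Components
closer to the bulk are not covered. For heavy-tailed designs,
Proposition~\ref{prop:boundary}(ii) suggests a separate floor for each row.

\section{Conclusion}

When the rank and the normalized squared tail mass are small compared with $n$,
one scalar correction turns the in-sample accuracy of PCR into out-of-sample
accuracy, with no loss in the leading constant. The correction beats every PCR
rank by an unbounded factor exactly when the in-sample risk is negligible
relative to the attenuation bias.

\appendix
\section{Proofs and supporting derivations}\label{app}

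Let $U=n^{-1/2}[z_1,\dots,z_n]^\top$, $w=\Sigma^{1/2}\beta^\star$,
$y_0=Uw=X\beta^\star/\sqrt n$ and $A=\Sigma U^\top$. Then $K=UA$. For
$\alpha\in\R^n$ define the error vector
\[
\xi(\alpha)=A\alpha-w,\qquad\text{so that}\qquad
\Risk(X^\top\alpha/\sqrt n)=\norm{\xi(\alpha)}^2 .
\]
The hypotheses of each theorem force $1\le t\le n$, which we assume throughout.

\subsection{Concentration for dependent head and tail}

\begin{lemma}\label{lem:conc}
Fix $B\succeq0$ in $\R^{p\times p}$, a vector $u\in\R^p$, and matrices $D$ and
$D'$ with orthonormal columns. Suppose $D$ has $d\le n$ columns, $D'$ has at
most $d+1$, and $BD=0$. Put
\begin{gather*}
\Delta=UBU^\top-\frac{\tr B}{n}I,\qquad Y=BU^\top UD,\qquad
b=\frac{\norm B_F^2}{n},\\
\rho=\sqrt{(d+t)/n},\qquad\delta=\sqrt b+\norm B,\qquad\tau=\sqrt b+\rho\norm B .
\end{gather*}
With probability at least $1-e^{-t}/100$, the following hold for all
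$v\in\ran D'$ and $x\in\R^d$:
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item $\norm{D'^\top(U^\top U-I)D'}\le C\rho$ and
$\max_i|\Delta_{ii}|\le C\rho\tau$;
\item $\norm\Delta+\norm{UB}\le C\delta$ and $\norm Y+\norm{\Delta UD}\le C\tau$;
\item $\bigl|\norm{Uv+\Delta UDx}^2-\norm{v+Yx}^2\bigr|
\le C\rho(\norm v^2+\tau^2\norm x^2)$;
\item $\bigl|\norm{Yx-u}-(b\norm x^2+\norm u^2)^{1/2}\bigr|
\le C\rho\delta\norm x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\norm W_{(q)}=(\E\norm W^q)^{1/q}$. We use a bounded number of moment
bounds of order at least $t$. By Markov's inequality they hold simultaneously
as pathwise bounds, with a larger constant, on an event of the stated
probability. A maximum over $n$ variables costs a factor $n^{1/t}\le e$ in
$\norm\cdot_{(t)}$.

\emph{Covariance bounds.}
For $J\subseteq[n]$ put $\Xi_J=n^{-1}\sum_{i\in J}(z_iz_i^\top-I)$, and let
$\Xi=\Xi_{[n]}$. Assumption~\ref{ass} with rank-one matrices shows that $z$ is
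sub-Gaussian. We use Theorem 9 of \citet{kl2017}, which concerns a centered
vector with covariance $S$ whose linear functionals have $\psi_2$ norm at most a
constant times their $L^2$ norm. For $s\ge1$, its sample covariance is within
$C\norm S(\sqrt g+g)$ of $S$ with probability at least $1-e^{-s}$, where
$g=(\tr S/\norm S+s)/n$. Integrating this bound for $W^\top z$, with $W$ fixed,
gives
\begin{equation}\label{eq:KL}
\norm{W^\top\Xi W}_{(t)}\le C\norm W^2(\sqrt g+g),\qquad
g=(\norm W_F^2/\norm W^2+t)/n .
\end{equation}
By Jensen's inequality, replacing $\Xi$ by $\Xi_J$ does not increase
$\norm{W_1^\top\Xi W_2}_{(t)}$. Hence
\begin{align}
\norm{W_1^\top\Xi_JW_2}_{(t)}&\le C\rho\norm{W_1}\norm{W_2}
\quad\text{if both ranks are at most }d+1,\label{eq:K1}\\
\norm{UW}_{(2t)}&\le C(\norm W+\norm W_F/\sqrt n).\label{eq:K2}
\end{align}
For \eqref{eq:K1}, apply \eqref{eq:KL} to an orthonormal basis of the joint
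column space. These bounds give the first claim in (a), the bound on
$\norm{UB}$, and $\norm{UD}+\norm{UD'}\le C$. Assumption~\ref{ass} gives
$\norm{\Delta_{ii}}_{(t)}\le C(\norm B_F\sqrt t+\norm Bt)/n\le C\rho\tau$,
which completes (a).

\emph{The matrix $Y$.}
We may assume $B\ne0$. Let $Y_J=B\Xi_JD$, so that $Y=Y_{[n]}$. Split
$B=B_1+B_2$ spectrally, with the $n$ largest eigenvalues in $B_1$. Apply
\eqref{eq:KL} to $W=[B_1/\norm B,\ D]$, for which $\norm W=1$ and $g\le3$. The
off-diagonal block gives $\norm{B_1\Xi D}_{(t)}\le C\tau$. Next,
$\norm{B_2}\le\sqrt b$ and $\norm{B_2\Xi D}\le\norm{UB_2}\norm{UD}$, so
\eqref{eq:K2} and Cauchy--Schwarz give $\norm{B_2\Xi D}_{(t)}\le C\sqrt b$. Thus
\begin{equation}\label{eq:Y}
\norm{Y_J}_{(t)}\le C\tau\qquad\text{for every }J.
\end{equation}

\emph{The off-diagonal part.}
Let $O$ be $\Delta$ with its diagonal set to zero. Let $J$ be a uniformly random
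subset of $[n]$ and $\Pi_J$ the coordinate projector. Then
$O=4\E_J\,\Pi_JUBU^\top\Pi_{J^c}$. Given $J$, the matrix $BU^\top\Pi_{J^c}$ is
independent of the rows in $J$ and has rank at most $n$. Since \eqref{eq:K2}
remains true when rows of $U$ are deleted, it gives
$\norm O_{(t)}\le C\norm{UB}_{(t)}\le C\delta$. Hence $\norm\Delta\le C\delta$.

Put $H_l=Bz_lz_l^\top D$, so that $Y_J=n^{-1}\sum_{l\in J}H_l$. Row $i$ of $OUD$
is $n^{-3/2}z_i^\top\sum_{l\ne i}H_l$. Writing
$z_iz_i^\top=I+(z_iz_i^\top-I)$, we obtain
\[
U^\top OUD=\frac1{n^2}\sum_{i\ne l}z_iz_i^\top H_l
=\frac{n-1}{n}Y+4\E_J\,\Xi_JY_{J^c}.
\]
By independence, \eqref{eq:K1} and \eqref{eq:Y},
$\norm{D'^\top\Xi_JY_{J^c}}_{(t)}\le C\rho\tau$ for each $J$. Restoring the
diagonal by (a) yields
\begin{equation}\label{eq:second}
\norm{D'^\top(U^\top\Delta UD-Y)}\le C\rho\tau .
\end{equation}
Now assign each index independently and uniformly to one of $J_1,J_2,J_3$. The
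same substitution gives
\begin{align*}
(OUD)^\top OUD
&=\frac1{n^3}\sum_{l,l'}H_l^\top
\Bigl(\sum_{i\notin\{l,l'\}}z_iz_i^\top\Bigr)H_{l'}\\
&=\frac{n-2}{n}Y^\top Y+27\,\E_{J_1,J_2,J_3}Y_{J_2}^\top\Xi_{J_1}Y_{J_3}
+(UD)^\top\diag(\gamma_l)\,UD,
\end{align*}
where $\gamma_l=n^{-1}(Bz_l)^\top(n^{-1}I+\Xi_{[n]\setminus\{l\}})Bz_l$. For a
fixed partition, the three factors in the middle term are independent, so its
$\norm\cdot_{(t)}$ norm is at most $C\rho\tau^2$. Assumption~\ref{ass} gives
$\norm{Bz_l}_{(2t)}^2\le Cn\tau^2$. Conditioning on $z_l$ and using
\eqref{eq:K1}, we get $\norm{\gamma_l}_{(t)}\le C\rho\tau^2$. Thus
$(OUD)^\top OUD$ is within $C\rho\tau^2$ of $Y^\top Y$, and in particular
$\norm{OUD}\le C\tau$. Since $\norm{(\Delta-O)UD}\le C\rho\tau$,
\begin{equation}\label{eq:third}
\norm{(\Delta UD)^\top\Delta UD-Y^\top Y}\le C\rho\tau^2 .
\end{equation}
This completes (b). Expanding both squares in (c) and using (a),
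\eqref{eq:second} and \eqref{eq:third} proves (c).

\emph{Part (d).}
Apply \eqref{eq:second} with $B^2$ in place of $B$ and with $D'=D$. The scale
$\tau$ for $B^2$ is at most $\norm B\tau$, and $D^\top B^2=0$. Hence
$\norm{Y^\top Y-b\,D^\top U^\top UD}\le C\rho\norm B\tau$. By \eqref{eq:K1},
$\norm{D^\top\Xi D}\le C\rho$ and
$\norm{Y^\top u}=\norm{D^\top\Xi Bu}\le C\rho\norm B\norm u$. With
$S^2=b\norm x^2+\norm u^2$ and $g=\rho\delta\norm x$, these bounds give
$|\norm{Yx-u}^2-S^2|\le C(gS+g^2)$. Divide by $S$ if $S>g$, and take square
roots otherwise.
\end{proof}

\paragraph*{Cuts}
Let $\Sigma_{>j}$ and $w_{>j}$ be $\Sigma$ and $w$ with the first $j$
coordinates set to zero. By \emph{the cut at $j$} we mean Lemma~\ref{lem:conc}
with $B=\Sigma_{>j}$, with $D$ the first $j$ coordinate vectors, and with $D'$
spanning these and $w_{>j}$. Its scales are $\rho_j$, $\delta_j$ and, within a
factor $\sqrt2$, $\tau_j$. Write $\Delta_j=\Delta$, $U_j=UD$,
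$G_j=U_j^\top U_j$ and $\Lambda_j=\diag(\lambda_1,\dots,\lambda_j)$. Then
$K=U_j\Lambda_jU_j^\top+a_jI+\Delta_j$ and $\norm{G_j-I}\le C\rho_j$. Weyl's
inequality gives
\begin{equation}\label{eq:weyl}
|\hmu_i-a_j-\lambda_i|\le C\rho_j\lambda_i+\norm{\Delta_j}\quad(i\le j),
\qquad
|\hmu_i-a_j|\le\norm{\Delta_j}\quad(i>j).
\end{equation}
For every $\alpha\in\R^n$, the vector $v=\xi(\alpha)-\Sigma_{>j}U^\top\alpha$
lies in $\ran D'$, and
\begin{equation}\label{eq:identity}
\xi(\alpha)=v+\Sigma_{>j}U^\top\alpha,\qquad
(K-a_jI)\alpha-y_0=Uv+\Delta_j\alpha .
\end{equation}

For $j\le n/2$ the cut also gives
\begin{equation}\label{eq:floor}
|\ha_j-a_j|\le C\rho_j\tau_j .
\end{equation}
Indeed, by Ky Fan's principle, $(n-j)(\ha_j-a_j)$ is the minimum of
$\tr\{Q(U_j\Lambda_jU_j^\top+\Delta_j)\}$ over projectors $Q$ of rank $n-j$. The
first summand contributes a nonnegative amount, which is zero for some $Q$.
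Every $Q$ satisfies
$|\tr(Q\Delta_j)|\le|\tr\Delta_j|+j\norm{\Delta_j}\le Cn\rho_j\tau_j$, because
$\rho_j\delta_j\le C\tau_j$. This proves \eqref{eq:floor}.

Each theorem uses Lemma~\ref{lem:conc} fewer than ten times, always with
deterministic inputs. We work on the intersection of the resulting events.

\subsection{The risk equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\psi=\sqrt{N_h/n}$. The quantity
\begin{equation}\label{eq:mono}
n\tau_j^2=\sum_{i=1}^p\min(\lambda_i,\lambda_{j+1})^2+t\lambda_{j+1}^2
\end{equation}
is nonincreasing in $j$. For $j\ge h$ we therefore have
$\tau_j\le\tau_h\le\psi\lambda_h$, and hence
$\delta_j\le2\lambda_h\sqrt{N_h/j}$. Let $l=\lceil C_1N_h\rceil$, where
$C_1\ge1$ is large enough that the cut at $l$ gives
$\norm{\Delta_l}\le\lambda_h/4$. For small $c$ we have $h\le l\le k/2$ and
$t\le k\le n/2$. Since $\psi\le\eta\rho_k$ and $\rho_k\delta_k\le2\tau_k$,
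\begin{equation}\label{eq:small}
\rho_l\le C\psi,\qquad\rho_k\le2\eta,\qquad
\delta_k\le2\eta\lambda_h,\qquad\psi\delta_k\le2\eta\tau_k .
\end{equation}
We use the cuts at $l$ and $k$. By \eqref{eq:weyl} and \eqref{eq:floor},
$\hmu_h-a_l\ge\lambda_h/2$ and $\hmu_h-\ha_k\ge(1-C\eta)\lambda_h$. The latter
gives the stated margin.

\emph{Step 1: the retained subspace is almost contained in $\ran U_l$.}
Let $\hU=[\hu_1,\dots,\hu_h]$ and let $P$ project onto $\ran U_l$. The
eigenvalue equation gives
$P^\perp\hU\diag(\hmu_i-a_l)_{i\le h}=P^\perp\Delta_l\hU$. Therefore
\[
\norm{P^\perp\hU}\le\frac2{\lambda_h}
\Bigl(\norm{\Delta_lP}+\frac{\lambda_h}4\norm{P^\perp\hU}\Bigr).
\]
As $\norm{\Delta_lP}\le C\tau_l$, we get $\norm{P^\perp\hU}\le C\psi$. Fix
$\alpha\in\ran\hU$ and write $\xi=\xi(\alpha)$ and $\alpha_0=P\alpha=U_lx$. Then
\begin{equation}\label{eq:near}
\norm{\alpha-\alpha_0}\le C\psi\norm\alpha,\qquad
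\norm\alpha/2\le\norm x\le2\norm\alpha .
\end{equation}

\emph{Step 2: every such $\alpha$ has error at least of order
$\tau_k\norm\alpha$.}
Flatten the tail by setting
\[
B=\diag\bigl(\mathbf 1\{j>l\}\min(\lambda_j,\lambda_{k+1})\bigr)_{j\le p},
\qquad\Theta=B\Sigma^{-1},\qquad u=\Theta w .
\]
Then $\norm\Theta\le1$ and $\Theta\xi=BU^\top\alpha-u$. Moreover
$\norm B_F^2/n=b_k+(k-l)\lambda_{k+1}^2/n$ lies in $[\tau_k^2/4,\tau_k^2]$,
because $k-l\ge(k+t)/4$. Apply Lemma~\ref{lem:conc}(b) and (d) to this $B$ and
$u$, with $D$ the first $l$ coordinate vectors. The scales satisfy
$\rho=\rho_l\le C\psi$ and $\delta\le2\delta_k$. Using \eqref{eq:near} and then
\eqref{eq:small},
\begin{equation}\label{eq:leak}
\norm\xi\ge\norm{BU^\top\alpha-u}
\ge\frac{\tau_k}2\norm x-C\psi\delta_k\norm\alpha
\ge\Bigl(\frac14-C\eta\Bigr)\tau_k\norm\alpha
\ge\frac{\tau_k\norm\alpha}5 .
\end{equation}

\emph{Step 3: comparison of the two norms.}
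Use \eqref{eq:identity} with $j=k$. Since $\alpha_0\in\ran U_k$,
Lemma~\ref{lem:conc}(b), \eqref{eq:small} and \eqref{eq:near} give
\begin{equation}\label{eq:readout}
\norm{\Sigma_{>k}U^\top\alpha}\le C(\tau_k+\psi\delta_k)\norm\alpha
\le C\tau_k\norm\alpha .
\end{equation}
By \eqref{eq:leak}, both $\norm v$ and $\tau_k\norm x$ are at most $C\norm\xi$.
Lemma~\ref{lem:conc}(c), with $x$ padded by zeros, now shows that
\[
\bigl|\norm{Uv+\Delta_k\alpha_0}^2-\norm{v+\Sigma_{>k}U^\top\alpha_0}^2\bigr|
\le C\eta\norm\xi^2 .
\]
Replacing $\alpha_0$ by $\alpha$ moves each of these two vectors by at most
$C\psi\delta_k\norm\alpha\le C\eta\norm\xi$. They become $(K-a_kI)\alpha-y_0$
and $\xi$. Replacing $a_k$ by $\ha_k$ moves the first by at most
$C\eta\tau_k\norm\alpha\le C\eta\norm\xi$, by \eqref{eq:floor}. Hence
\begin{equation}\label{eq:iso2}
\norm{(K-\ha_kI)\alpha-y_0}=(1\pm C\eta)\norm{\xi(\alpha)}
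\qquad(\alpha\in\ran\hU).
\end{equation}
After rescaling $\alpha$ by $\sqrt n$, this is \eqref{eq:iso}. For
$\bd(\ha_k,r)=X^\top\alpha/n$ we have
$(K-\ha_kI)\alpha=\sum_{i\le r}\hu_i\hu_i^\top y$. Averaging \eqref{eq:iso} over
$\varepsilon$ gives \eqref{eq:equiv}.
\end{proof}

\subsection{The PCR barrier}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Write $a=a_j$ and use the cut at $m=j+\lceil n\sqrt{b_j}/a\rceil$. Then
$\rho_m\le C\zeta$, so $m<n$. Also
$\lambda_{m+1}^2\le nb_j/(m-j)\le\zeta^2a^2$, and Cauchy--Schwarz gives
$0\le a-a_m\le\sqrt{b_j}\le\zeta^2a$. With
$\Delta=\Delta_m+(a_m-a)I$, it follows that
\[
K=U_m\Lambda_mU_m^\top+aI+\Delta,\qquad
\norm\Delta+\norm{\Sigma_{>m}U^\top}\le C\zeta a .
\]
In particular $K\succeq(1-C\zeta)aI$. By \eqref{eq:identity} and
Lemma~\ref{lem:conc}(a), every $\alpha\in\R^n$ satisfies
\begin{equation}\label{eq:crude}
\norm{(K-aI)\alpha-y_0}\le(1+C\zeta)\norm{\xi(\alpha)}+C\zeta a\norm\alpha .
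\end{equation}

Let $g=K^{-1}y_0$ and $\Phi=\sum_if_i\hu_i\hu_i^\top$. The conditional risk of
the estimator with weights $f_i$ is at least its squared bias
$\norm{\xi(\Phi g)}^2$. We have $\norm{\Phi g}\le\norm g$ and
\[
y_0-(K-aI)\Phi g=\{(I-\Phi)K+a\Phi\}g .
\]
The matrix in braces is symmetric with eigenvalues
$(1-f_i)\hmu_i+f_ia\ge(1-C\zeta)a$. So \eqref{eq:crude} gives
$\norm{\xi(\Phi g)}\ge(1-C\zeta)a\norm g$. It remains to prove that
\begin{equation}\label{eq:g}
a^2\norm{K^{-1}y_0}^2=(1\pm C\zeta)\mathcal B(a).
\end{equation}

Define $v_i=w_i/(\lambda_i+a)$ for $i\le m$ and $v_i=w_i/a$ for $i>m$. Then
$v\in\ran D'$, and $a^2\norm v^2=(1\pm C\zeta)\mathcal B(a)$ because
$\lambda_{m+1}\le\zeta a$. Since $y_0=U_m\Lambda_mv_{\le m}+aUv$,
\[
Uv-g=K^{-1}U_m\Lambda_m(U_m^\top Uv-v_{\le m})+K^{-1}\Delta Uv .
\]
The matrix $K^{-1}U_m\Lambda_m=\{I-K^{-1}(aI+\Delta)\}U_mG_m^{-1}$ has norm at
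most $C$. Lemma~\ref{lem:conc}(a) gives
$\norm{U_m^\top Uv-v_{\le m}}\le C\zeta\norm v$ and
$\norm{Uv}=(1\pm C\zeta)\norm v$. Thus $\norm g=(1\pm C\zeta)\norm v$, which
proves \eqref{eq:g}.
\end{proof}

\subsection{The deterministic risk formula}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Keep the notation of the proof of Theorem~\ref{thm:main}, write $m=h_-$, and
add the cuts at $m$ and $h$. By definition $\lambda_{m+1}\le2\lambda_{h+1}$, so
\eqref{eq:mono} gives $\tau_m\le2\tau_h$ and $\delta_m\le C\delta_h$. By
\eqref{eq:small}, $h_+\le k$. Cauchy--Schwarz gives
$a_m-a_k\le\sqrt{kb_m/n}\le2\eta\tau_h$. Together with \eqref{eq:floor}, this
shows that $a_m,a_h,a_k,\ha_h,\ha_k$ are all within $C\eta\tau_h$ of one another.

Let $L=K-\widetilde aI$, $\mathcal L=\diag(\hmu_i-\widetilde a)_{i\le h}$,
$\hP=\hU\hU^\top$ and $\hR=\hU\mathcal L^{-1}\hU^\top$. Then
$L=U_m\Lambda_mU_m^\top+\widetilde\Delta$, where
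$\norm{\widetilde\Delta}\le C\delta_h$ and
$\norm{\widetilde\Delta U_m}\le C\tau_h$. Applying \eqref{eq:weyl} at $k$ and
at $m$ gives
\begin{equation}\label{eq:L}
\hmu_h-\widetilde a\ge(1-C\eta)\lambda_h,\qquad
\norm{L\hP^\perp}\le\min\{\lambda_{h+1}+C\eta\lambda_h,\ C\delta_h\}.
\end{equation}
The conditional risk is
$\norm{\xi(\hR y_0)}^2+(\sigma^2/n)\norm{A\hR}_F^2$.

\emph{Step 1: variance.}
Take $\alpha=s\hu_i$ in \eqref{eq:iso2} and let $s\to\infty$. This gives
$\norm{A\hu_i}=(1\pm C\eta)(\hmu_i-\ha_k)$ for $i\le h$. Hence
$\norm{A\hR}_F^2=(1\pm C\eta)h$.

\emph{Step 2: a vector that recovers the first $m$ coordinates.}
Let $\phi=\Lambda_m^{-1}w_{\le m}$, so that $\norm\phi^2=M$. Put
$V=U_mG_m^{-1}$ and $\alpha_\star=V\phi$, with $\alpha_\star=0$ if $m=0$. The
first $m$ coordinates of $\xi(\alpha_\star)$ vanish. Replacing $\alpha_\star$ by
$U_m\phi$ changes the other coordinates by a vector of norm at most
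$C\rho_m\tau_m\sqrt M$. Apply Lemma~\ref{lem:conc}(d) with $d=1$, with $D$ the
direction of $(\phi,0)$, and with $B=\Sigma_{>h_\pm}$ and $u=w_{>h_\pm}$.
Writing $S_\pm^2=E_{h_\pm}+b_{h_\pm}M$, we obtain
\begin{equation}\label{eq:S}
\bigl|\norm{\xi(\alpha_\star)_{>h_\pm}}-S_\pm\bigr|
\le C\bigl(\eta\tau_h+\lambda_{h+1}\sqrt{t/n}\bigr)\sqrt M .
\end{equation}
(This is trivial if $\phi=0$.) Since
$y_0-L\alpha_\star=Uw_{>m}-\widetilde\Delta\alpha_\star$, we also have
\begin{equation}\label{eq:res}
\hR y_0=\hP\alpha_\star+\hR(y_0-L\alpha_\star),\qquad
\norm{y_0-L\alpha_\star}\le C\bigl(\sqrt{E_m}+\tau_h\sqrt M\bigr).
\end{equation}

\emph{Step 3: truncating $\alpha_\star$ has little effect.}
We claim that
\begin{equation}\label{eq:trunc}
\norm{A\hP^\perp\alpha_\star}\le
\frac{C\tau_h}{\omega}\bigl(\sqrt{M'}+\eta\sqrt M\bigr).
\end{equation}
Assume $m\ge1$. From $U_m\Lambda_m=(L-\widetilde\Delta)V$, the matrix
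$Z=\hP^\perp U_m\Lambda_m$ satisfies
\[
Z=L\hP^\perp Z\Lambda_m^{-1}G_m^{-1}-\hP^\perp\widetilde\Delta V .
\]
By \eqref{eq:L} and the definition of $m$, the first term has norm at most
$(1-\omega+C\eta)\norm Z\le(1-\omega/2)\norm Z$. Thus
$\norm Z\le C\tau_h/\omega$, and
\[
\norm{\hP^\perp\alpha_\star}=\norm{Z\Lambda_m^{-1}G_m^{-1}\phi}
\le\frac{C\tau_h}{\omega}
\bigl(\norm{\Lambda_m^{-1}\phi}+\eta\sqrt M/\lambda_h\bigr).
\]
The first $m$ rows of $A$ form the matrix $V^\top(L-\widetilde\Delta)$, and the
others form a matrix of norm at most $C\delta_m$. So
$\norm{A\hP^\perp}\le C\delta_h\le C(\lambda_{h+1}+\eta\lambda_h)$. Multiplying
the two bounds and using $\lambda_{h+1}\norm{\Lambda_m^{-1}\phi}=\sqrt{M'}$
proves \eqref{eq:trunc}.

\emph{Step 4: upper bound on the bias.}
Apply \eqref{eq:iso2} to $\hR y_0$ and to $\hP\alpha_\star$:
\[
\norm{\xi(\hR y_0)}\le(1+C\eta)\norm{\hP^\perp y_0}+C\eta\tau_h\norm{\hR y_0},
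\qquad
\norm{\hP^\perp y_0}\le(1+C\eta)\norm{\xi(\hP\alpha_\star)} .
\]
By \eqref{eq:res}, $\tau_h\norm{\hR y_0}\le C(\tau_h\sqrt M+\sqrt{E_m})$. Since
$\xi(\hP\alpha_\star)=\xi(\alpha_\star)-A\hP^\perp\alpha_\star$, the bounds
\eqref{eq:S} and \eqref{eq:trunc} give $\norm{\xi(\hR y_0)}\le S_-+\Rem$.

\emph{Step 5: lower bound on the bias.}
Let $W=U_k^\top\hU$. The cut at $k$ gives
$\norm{\hU\mathcal L-U_k\Lambda_kW}\le C\eta\lambda_h$. Multiplying by
$G_k^{-1}U_k^\top$ on the left and $\mathcal L^{-1}$ on the right yields
$\norm{W-\Lambda_kW\mathcal L^{-1}}\le C\eta$. Let $W'$ and $\Lambda'$ be the
parts of $W$ and $\Lambda_k$ indexed by $h_+<j\le k$. Since
$\norm{\Lambda'}\le(1-\omega)\lambda_h$,
\[
\norm{W'}-C\eta\le\norm{\Lambda'W'\mathcal L^{-1}}\le(1-\omega/2)\norm{W'} .
\]
So $\norm{\Lambda'W'\mathcal L^{-1}}\le C\eta/\omega$. Also
$\norm{\Sigma_{>k}U^\top\hR}\le C\delta_k/\lambda_h\le C\eta$. Together these
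give $\norm{\Sigma_{>h_+}U^\top\hR}\le C\eta/\omega$. By \eqref{eq:res},
\[
\xi(\hR y_0)=\xi(\alpha_\star)-A\hP^\perp\alpha_\star+A\hR(y_0-L\alpha_\star).
\]
Keep only the coordinates beyond $h_+$. Then \eqref{eq:S}--\eqref{eq:trunc}
give $\norm{\xi(\hR y_0)}\ge S_+-\Rem$.

Steps 1, 4 and 5 and the triangle inequality in $\R^2$ prove
\eqref{eq:twosided}, after enlarging the constant in $\Rem$. The first bound in
\eqref{eq:upper} follows from $M'\le M$, $b_m\le4\tau_h^2$ and
$\lambda_{h+1}\sqrt{t/n}\le\tau_h$. The second follows from $\tau_h\le\delta_h$
and $E_m\le E_h+4\lambda_{h+1}^2M_h$.
\end{proof}

\subsection{Corollaries and boundary examples}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Work on the event of Theorem~\ref{thm:main} and let $\alpha=\hR y_0$, with floor
$\ha_k$. By \eqref{eq:leak} and \eqref{eq:iso2},
$\tau_k^2\norm\alpha^2\le C\norm{\xi(\alpha)}^2\le C\Rin(h)$. Applying
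\eqref{eq:iso} to $\bp(h)$ and using $0\le\ha_k\le\hmu_h$ gives
\begin{equation}\label{eq:pcrup}
\Rbar\{\bp(h)\}\le(1+C\eta)
\Bigl\{\Rin(h)+\ha_k^2\sum_{i\le h}\frac{(\hu_i^\top y_0)^2}{\hmu_i^2}\Bigr\}.
\end{equation}
The sum is at most $\norm\alpha^2$, and $\ha_k\le a_k+C\tau_k$. Next, substitute
$w=A\alpha-\xi(\alpha)$ in
$\mathcal B(a_k)^{1/2}=a_k\norm{(\Sigma+a_kI)^{-1}w}$. With
\eqref{eq:readout}, this gives
\[
\mathcal B(a_k)^{1/2}
\le\norm{\xi(\alpha)}+a_k\norm{U_k^\top\alpha}+\norm{\Sigma_{>k}U^\top\alpha}
\le\norm{\xi(\alpha)}+C(a_k+\tau_k)\norm\alpha .
\]
As $\tau_k^2\ge b_k$, both $\Rbar\{\bp(h)\}$ and $\mathcal B(a_k)$ are at most
$C(1+a_k^2/b_k)\Rin(h)$. In particular $\Rin(h)>0$, and both $Q_n$ and $Q_n'$
are at least $c/(1+a_k^2/b_k)$. So if either tends to zero, then
$a_k^2/b_k\to\infty$.

Assume this divergence. Theorem~\ref{thm:barrier} then applies at $j=k$ with
$\zeta\to0$. By \eqref{eq:g}, the sum in \eqref{eq:pcrup} is at most
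$\{1+o(1)\}\mathcal B(a_k)/a_k^2$. Ky Fan's principle gives
$(n-k)\ha_k\le\tr(U\Sigma_{>k}U^\top)$. This trace has mean $na_k$ and variance
at most $Cb_k$, so $\ha_k\le\{1+o_{\Pp}(1)\}a_k$. Therefore
\[
\{1-o_{\Pp}(1)\}\mathcal B(a_k)\le\inf_r\Rbar\{\bp(r)\}
\le\{1+o_{\Pp}(1)\}\{\mathcal B(a_k)+\Rin(h)\}.
\]
Together with \eqref{eq:equiv}, this proves all the claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cp}]
This is the usual argument for Mallows' criterion. Condition on $X$ and write
$\hu_i^\top y/\sqrt n=m_i+\sigma_ng_i$, where $\sigma_n=\sigma/\sqrt n$ and the
$g_i$ are independent standard normal variables. By \eqref{eq:iso}, the
population risk of a candidate is $(1\pm C\eta)\ell(f)$, where
$\ell(f)=\sum_i\{(f_i-1)m_i+\sigma_nf_ig_i\}^2$. Let $R(f)=\E\ell(f)$, and let
$T(f)$ be the criterion divided by $n$, minus $\sigma_n^2\sum_ig_i^2$. Then
\begin{align*}
\ell(f)-R(f)&=2\sigma_n\sum_if_i(f_i-1)m_ig_i+\sigma_n^2\sum_if_i^2(g_i^2-1),\\
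T(f)-R(f)&=2\sigma_n\sum_i(1-f_i)^2m_ig_i
+\sigma_n^2\sum_i(f_i^2-2f_i)(g_i^2-1).
\end{align*}
In each of these sums the squared coefficients add up to at most
$C\sigma_n^2R(f)$, and the coefficients of $g_i^2-1$ are at most $4\sigma_n^2$
in absolute value. By the Gaussian and Bernstein tail bounds, with probability
at least $1-Ce^{-s}$ both differences are at most
\[
C\{\sigma_n\sqrt{R(f)s}+\sigma_n^2s\}\le\theta R(f)+C\sigma_n^2s/\theta
\]
in absolute value. A union bound and integration give a variable $W\ge0$ with
$\E W\le C\sigma_n^2\log(2|\mathcal G|)/\theta$ such that both are at most
$\theta R(f)+W$ for all candidates. For the selected $\widehat f$ and any
candidate $f$,
\[
\ell(\widehat f)\le(1+\theta)R(\widehat f)+W,\qquad
(1-\theta)R(\widehat f)\le(1+\theta)R(f)+2W .
\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Use Theorem~\ref{thm:explicit} with $k=\lceil\sqrt{nN_h}\rceil$ and
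$\omega=1/2$. Eventually $h_\pm=h$. The hypotheses give $\eta\to0$,
$\tau_h^2\sim b_h$, $M'=o(M)$ and $\lambda_{h+1}^2t/n=o(b_h)$. Hence
$\Rem=o(\sqrt F)$. This proves the first claim for all three floors, and so
$\Rin(h)=\{1+o_{\Pp}(1)\}F$ by \eqref{eq:equiv}. If $a_h^2/b_h\to\infty$, then
$0\le a_h-a_k\le\sqrt{b_h}$ gives $\mathcal B(a_k)\sim\mathcal B(a_h)$. The
second claim now follows from Corollary~\ref{cor:iff}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Here $nb_h\le h^{1-2\nu}/(2\nu-1)$, so $N_h=O(h)$ and
$\tau_h^2=O(h\lambda_h^2/n)$. Take $k=\lceil n/\log n\rceil$ and
$\omega=\sqrt\eta\asymp(\log n)^{-1/4}$. Then $h_\pm\sim h$ and
$E_{h_\pm}\sim h^{-2s}/(2s)$. With $u=\min(s,\nu)$,
\[
\lambda_h^2M\le\sum_{j\le h}(j/h)^{2\nu}j^{-2s-1}
\le h^{-u}\sum_{j\ge1}j^{u-2s-1}=O(h^{-u}).
\]
So $\tau_h^2M/\omega^2=o(h/n)$. It follows that $\Rem^2=o(h/n)$ and
$F_\pm\sim\sigma^2h/n+h^{-2s}/(2s)$, which gives the first claim. If
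$p^{1-\nu}/n\to\infty$, then $a_h\to\infty$ and $b_h\to0$. Thus $\zeta\to0$ at
$j=h$, and $\mathcal B(a_h)\to\sum_{j\ge1}j^{-2s-1}$.
Theorem~\ref{thm:barrier} gives the lower bound, and rank zero attains it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
(i) Let $R_*=\gamma\lambda_1\lambda_2^2/(\lambda_1-\lambda_2)^2$, and let
$\chi_n$ be the squared first coordinate of the top eigenvector of $X^\top X/n$.
We use two facts from Section 5.1 and Theorem 5.2 of \citet{zhao2026a}. First,
the classical outlier and overlap limits give $\hmu_1\chi_n\to\lambda_1-R_*$.
Second, the limiting risk of $\bd(a_0,1)$ has minimum $R_*$, attained only at
$a_0=\gamma\lambda_1\lambda_2/(\lambda_1-\lambda_2)$.

By the first fact, $\Rin(1)=\norm{y_0}^2-\hmu_1\chi_n\to R_*$. Since
$\norm K=O_{\Pp}(1)$ and $k=o(n)$, we have
$\ha_k=\tr K/n+o_{\Pp}(1)\to\gamma\lambda_2$. So $\bd(\ha_k,1)$ is
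$\{1+o_{\Pp}(1)\}$ times $\bd(\gamma\lambda_2,1)$ and has the same limiting
risk. By the second fact, this limit exceeds $R_*$.

(ii) There are $\{1/2+o_{\Pp}(1)\}n$ nonzero rows, and conditionally on their
positions they are Gaussian. Let $\Pi$ be the coordinate projector onto them.
Lemma~\ref{lem:conc}(b), applied to these rows, gives
$\norm{K-y_0y_0^\top-2\Pi}\to0$. Also $\Pi y_0=y_0$ and $\norm{y_0}\to1$. Hence
$\hmu_1\to3$, $(\hu_1^\top y_0)^2\to1$ and $\ha_k\to1$, all in probability.
Thus $\Rin(1)\to0$, while the first coordinate of $\bd(\ha_k,1)$ equals
$(\hu_1^\top y_0)^2/(\hmu_1-\ha_k)\to1/2$.
\end{proof}

\end{document}
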